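# Necessary and sufficient convexity conditions for unique global minimizers in nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier showed that a Kuhn-Tucker point is a global minimizer if a certain augmented Lagrangian is convex, and that this test succeeds at strong local minimizers when the bounds are narrow. We weight the Lagrangian by a function of the distance from the candidate point and obtain a condition that contains his and has a converse. For twice continuously differentiable data and arbitrary bounds, a feasible point is the unique global minimizer if and only if such a weighted Lagrangian is strictly convex. No constraint qualification, multiplier or second order condition is needed.

If the box is compact and the unique minimizer is a Kuhn-Tucker point satisfying the second order sufficient condition with direction-dependent multipliers, a power of the distance suffices. The worst-case exponent is asymptotic to $4\kappa^2$, where $\kappa$ is a condition number of the Lagrangian. In this case convexity can be verified by finitely many interval tests and, for polynomial data, by a semidefinite program.

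**Keywords:** global optimization, optimality condition, augmented Lagrangian, convexification, interval analysis, sums of squares

**2020 MSC Classification:** primary 90C26, secondary 90C46, 90C23, 65G40

We ask how to prove that a given feasible point $\hat x$ is a global solution of

$$\min f(x)\quad\text{s.t.}\quad x\in X=[u,v]\subseteq\mathbb R^n,\quad F(x)=0, \tag{1}$$

where $u<v$, $f:X\to\mathbb R$ and $F:X\to\mathbb R^r$, $r\ge0$. Infinite bounds are permitted in Section 1 only.

Norms are Euclidean or spectral, and $\succeq$ is the semidefinite order. For $x\in X$ we write

$$s=x-\hat x,\quad \rho=\|s\|,\quad e=\frac s\rho,\quad t_k=\frac{|s_k|}{v_k-u_k}\in[0,1],\quad f_0(x)=f(x)-f(\hat x). \tag{2}$$

Let $T$ be the cone generated by $X-\hat x$. There is a $\rho_0>0$ with $\hat x+\rho_0e\in X$ for all unit vectors $e\in T$. A vector $y$ is *complementary* if $y_ks_k\ge0$ for all $k$ and all $x\in X$, or equivalently if $y^Td\ge0$ for all $d\in T$. We put

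$$A=F'(\hat x),\quad y(z)=\nabla f(\hat x)-A^Tz,\quad \Lambda=\{z\mid y(z)\text{ is complementary}\}. \tag{3}$$

Thus $\Lambda$ is the convex set of Lagrange multipliers, and $\hat x$ is a *Kuhn-Tucker point* if $\Lambda\neq\emptyset$.

The main result is Theorem 1.2. Section 2 determines when the weight can be a power of $\rho$ (Theorem 2.2) and when it can be positive at $\hat x$ (Theorem 2.4). Section 3 derives finite certificates for power weights.

## 1 Global optimality of feasible points

We start from the following result.

**1.1. Theorem.** (Neumaier [9], Theorem 1.2)
*Let $f,F,\varphi$ be continuously differentiable, and let $z\in\Lambda$, $\varphi(0)=0$, $\varphi'(0)=z^T$. If*

$$f(x)-\varphi(F(x))+\tfrac12\|Ds\|^2,\qquad D=\operatorname{Diag}\Big(\sqrt{2|y_k(z)|/(v_k-u_k)}\Big), \tag{4}$$

*is convex on $X$, then $\hat x$ is a global solution of* (1). *It is the only one if* (4) *is strictly convex.*

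Neumaier shows that the hypothesis can be met at a strong local minimizer once the box is narrow enough. Neither restriction can be dropped, since for $r=0$ and $\nabla f(\hat x)=0$ the hypothesis says that $f$ itself is convex. Later conditions use quadratic underestimators (Jeyakumar, Rubinov & Wu [7], Huy, Jeyakumar & Lee [5]) or copositivity (Bomze [3]); they do not characterize global optimality for general smooth programs. The exclusion regions of Schichl, Markót & Neumaier [18] and the hidden convexity results of Rockafellar [16] concern a neighbourhood of $\hat x$.

To obtain a converse on the whole box, we enlarge the family (4). For $x\ne\hat x$ let

$$P(x)=f_0(x)-\varphi(x,F(x))-\sum_k y_k(x)\,s_k(1-t_k)^m, \tag{5}$$

where $\varphi(x,0)=0$, each $y(x)$ is complementary, and $m\ge1$ is an integer. A **weighted Lagrangian** is a function $\hat L$ with $\hat L(\hat x)=0$ such that

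$$\hat L(x)=w(x)P(x),\quad w(x)>0\quad(x\neq\hat x),\qquad \hat L(x)=o(\rho)\quad(x\to\hat x). \tag{6}$$

For $w=1$, $m=1$, $y=y(z)$ and $\varphi$ as in Theorem 1.1, this is (4) minus the affine function $f(\hat x)+y^Ts$. So part (i) below contains Theorem 1.1. A converse with unrestricted weights would say little, because one could take $w=\rho^2/P$ whenever $P>0$. In parts (ii) and (iii) the weight depends on $\rho$ alone.

**1.2. Theorem.** (Necessary and sufficient conditions for unique global optimality)
*Let $\hat x$ be feasible for* (1).

*(i) If some weighted Lagrangian is convex on $X$, then $\hat x$ is a global solution. If it is strictly convex, $\hat x$ is the only one.*

*(ii) Let $f,F$ be twice continuously differentiable. Then $\hat x$ is the unique global solution if and only if there are positive $C^\infty$ functions $W,\beta$ on $(0,\infty)$ such that*

$$\hat L(x)=W(\tau)\big(f_0(x)+\beta(\tau)\|F(x)\|^2\big),\qquad \tau=\tfrac12\rho^2, \tag{7}$$

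*is a strictly convex weighted Lagrangian.*

*(iii) Let $X$ be compact, let $f,F$ be analytic near $X$, and put $R=2\|v-u\|$. Then $\hat x$ is the unique global solution if and only if*

$$\hat L_N(x)=\exp\big(-(R/\rho)^{3N}\big)\big(f_0(x)+(R/\rho)^N\|F(x)\|^2\big) \tag{8}$$

*is strictly convex on $X$ for some positive integer $N$. It is then strictly convex for all large $N$.*

Convexification by a radial factor is due to Reznick [14] for positive definite forms, and to Kurdyka & Spodzieja [8] for strictly positive polynomials. The next estimate adapts their computation. We shall apply it to inhomogeneous functions with an arbitrarily degenerate zero.

**1.3. Proposition.** *Let $P$ be positive and $C^2$ on $X\setminus\{\hat x\}$. Let $w=W(\tau)$, where $W$ is $C^2$ and $W,W'>0$. Suppose that $h=W/W'$ satisfies $h'<1$ at the values of $\tau$ that occur. Then, for $x\neq\hat x$,*

$$(wP)''\succeq w\left(\frac Ph-\frac{\|\nabla P\|^2}{(1-h')P}-\|P''\|\right)I. \tag{9}$$

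*If the bracket is always positive and $wP\to0$ as $x\to\hat x$, then $wP$, extended by zero, is strictly convex on $X$.*

*Proof.* We have $\nabla w=ws/h$ and $w''=w\big(I/h+(1-h')ss^T/h^2\big)$. With $a=(1-h')P>0$ this gives

$$\frac{(wP)''}{w}=P''+\frac PhI-\frac{\nabla P\,\nabla P^T}{a}+a\Big(\frac sh+\frac{\nabla P}a\Big)\Big(\frac sh+\frac{\nabla P}a\Big)^T,$$

and (9) follows. Under the additional hypotheses, $wP$ is strictly convex on segments that avoid $\hat x$. On a segment through $\hat x$ it is continuous, strictly convex on each side of $\hat x$, and minimal at $\hat x$. Hence it is strictly convex there too. □

*Proof of Theorem 1.2.* (i) Convexity gives $\hat L(x)\ge\hat L(\hat x+\lambda s)/\lambda$ for $0<\lambda\le1$. By (6) the right side tends to zero with $\lambda$. So $\hat L\ge0$, and hence $P\ge0$. At feasible points, (5) gives $f_0\ge P\geq0$. If $\hat L$ is strictly convex, $\hat x$ is its only zero, so $f_0>0$ at all other feasible points.

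This also proves the "if" parts of (ii) and (iii). From now on let $\hat x$ be the unique global solution.

(ii) Let $\chi_1,\chi_2,\dots$ be a locally finite $C^\infty$ partition of unity on $(0,\infty)$ with compact supports. The sets $X_j=\{x\in X\mid\tau\in\operatorname{supp}\chi_j\}$ are compact and omit $\hat x$. Since $F$ has no zero on the compact set $\{x\in X_j\mid f_0\le0\}$, there is a $\beta_j>0$ with $f_0+\beta_j\|F\|^2>0$ on $X_j$. Put $\beta=\sum\beta_j\chi_j$. Then $P=f_0+\beta(\tau)\|F\|^2$ is positive and $C^2$ on $X\setminus\{\hat x\}$, and

$$\Theta=\frac{2\|\nabla P\|^2}{P^2}+\frac{\|P''\|}P+\frac{\|\nabla P\|}{\rho P}+\frac2{\rho^2}$$

is continuous there. Choose $\epsilon_j>0$ with $\epsilon_j\Theta\le1$ on $X_j$ and $\epsilon_j|\chi_j'|\le2^{-j-1}$, and define

$$h=\sum_j\epsilon_j\chi_j,\qquad W(\tau)=\exp\int_1^\tau\frac{dt}{h(t)}.$$

Then $h'\le\frac12$ and $1/h\ge\Theta$, so the bracket in (9) is positive. Along a ray from $\hat x$,

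$$\frac d{d\rho}\log\hat L=\frac\rho h+\frac{e^T\nabla P}P\ge\frac2\rho,$$

so $\hat L/\rho^2$ is nondecreasing. As $\hat L$ is bounded on $\{x\in X\mid\rho=\rho_0\}$, we get $\hat L=O(\rho^2)$ near $\hat x$. Proposition 1.3 now gives strict convexity.

(iii) After scaling $x$ we may assume $R=1$, so that $\rho\le\frac12$. The continuous subanalytic function $\max(f_0,\|F\|^2)$ vanishes on the compact set $X$ only at $\hat x$. By the Łojasiewicz inequality ([2], Theorem 6.4), it is at least $c\rho^\alpha$ for some $c,\alpha>0$.

Let $P=f_0+\rho^{-N}\|F\|^2$. At each $x\ne\hat x$, either $P\ge f_0\ge c\rho^\alpha$, or $P\ge c\rho^{\alpha-N}-\max_X|f_0|$. Hence $P\ge c\rho^\alpha$ everywhere once $N$ is large. Moreover, $\|\nabla P\|$ and $\|P''\|$ are at most $CN^2\rho^{-N-2}$, with $C$ independent of $N$.

The weight in (8) has

$$h=\frac{\rho^{3N+2}}{3N},\qquad h'=\frac{3N+2}{3N}\rho^{3N}<\frac12 .$$

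So the bracket in (9), divided by $P$, is at least

$$3N\rho^{-3N-2}-C'N^4\rho^{-2N-4-2\alpha},$$

with $C'$ independent of $N$. For $N\ge 2+2\alpha$ this is positive as soon as $3\cdot2^{N-2-2\alpha}>C'N^3$. Since $\hat L_N=o(\rho)$, Proposition 1.3 applies. □

**1.4. Remarks.** (i) The weight in (8) vanishes to infinite order at $\hat x$. This cannot be avoided, even with polynomial data and nonradial smooth weights. Take

$$f=(x_2-x_1^2)^2+x_1^6,\qquad X=[-1,1]^2,\qquad r=0,\qquad\hat x=0,$$

so that necessarily $P=f$. Suppose that $wf$ is convex for some $C^\infty$ function $w\ge0$ with nonzero Taylor series at $0$. Give $x_1,x_2$ the degrees $1,2$, and let $w_0\ne0$ be the part of lowest degree $j$ in that series. As $\lambda\downarrow0$,

$$\lambda^{-j-4}(wf)(\lambda x_1,\lambda^2x_2)\to w_0(x)(x_2-x_1^2)^2\qquad(x\in\mathbb R^2).$$

The limit is a nonnegative convex polynomial. It vanishes on a parabola, hence on its convex hull, hence identically. This contradicts $w_0\ne0$.

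(ii) Uniqueness is needed for the converse. For $f=(x^2-1)^2$ on $[-2,2]$ and $\hat x=1$, every weighted Lagrangian vanishes at $\pm1$ and is positive at $0$. However, $\hat x$ is a global solution of (1) exactly when it is the unique one for every objective $f+\epsilon\rho^2$, $\epsilon>0$. Theorem 1.2 applies to these objectives.

## 2 Global second order optimality conditions

From now on $X$ is compact, $f$ and $F$ are twice continuously differentiable, and $\hat x$ is a Kuhn-Tucker point. Put

$$G(z)=f''(\hat x)-\sum_i z_iF_i''(\hat x),\qquad \mathcal C=\{d\in T\mid Ad=0,\ \nabla f(\hat x)^Td=0\}.$$

For $d\in\mathcal C$ and $z\in\Lambda$, the nonnegative numbers $y_k(z)d_k$ sum to zero, so all of them vanish. We use the second order sufficient condition in the form

$$\text{for every } d\in\mathcal C\setminus\{0\}\text{ there is a }z\in\Lambda\text{ with }d^TG(z)d>0 \tag{10}$$

(Ioffe [6]). Under the Mangasarian-Fromovitz constraint qualification it is equivalent to local quadratic growth; see Bonnans & Shapiro [4]. We assume neither a constraint qualification nor strict complementarity.

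The multiplier in (10) depends on the direction, and we allow the same in the Lagrangian. A *multiplier field* is a map $z(e)=\sum_{j=1}^Ja_j(e)z^j$ on the unit sphere, where $z^j\in\Lambda$ and the $a_j$ are forms of a common degree $2\nu\ge0$ that are positive and sum to $1$ on the sphere. We specialize (5) to

$$P(x)=f_0(x)-z(e)^TF(x)+\frac m2\|F(x)\|^2-\sum_ky_k(z(e))\,s_k(1-t_k)^m. \tag{11}$$

Then $P=\sum_ja_j(e)P_j$, where $P_j$ is (11) with the constant multiplier $z^j$. If $y_k(z^j)\ne0$, then $\hat x_k$ is at a bound and $t_k$ is affine on $X$. So $P_j$ is $C^2$ on $X$, with $P_j(\hat x)=0$ and $\nabla P_j(\hat x)=0$. The $i$th derivatives of $a_j(s/\rho)$ are $O(\rho^{-i})$. Hence $P=O(\rho^2)$, $\nabla P=O(\rho)$, and $P''$ is bounded. Integration along rays gives

$$\|\nabla P\|\le M\rho,\qquad\text{where } M=\sup_{x\ne\hat x}\|P''(x)\|<\infty. \tag{12}$$

In particular, $\rho^NP$ is a weighted Lagrangian for every real $N\ge0$.

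Part (ii) of the next result is a version, for multiplier fields, of the exactness argument for augmented Lagrangians in Rockafellar [15].

**2.1. Proposition.** *(i) If* (10) *holds, some multiplier field satisfies*

$$e^TG(z(e))e>0\quad\text{for all unit vectors }e\in\mathcal C. \tag{13}$$

*(ii) If $\hat x$ is the unique global solution and a multiplier field satisfies* (13), *then there is a $\mu>0$ such that, for all large $m$,*

$$P(x)\ge\tfrac\mu2\rho^2\qquad(x\in X\setminus\{\hat x\}). \tag{14}$$

*Proof.* (i) By compactness there are $z^1,\dots,z^J\in\Lambda$ such that, at each unit vector of $\mathcal C$, one of the forms $q_j(e)=e^TG(z^j)e$ is positive. For small $\epsilon>0$, the sum $\sum_j(\max(q_j,0)+\epsilon)q_j$ is then positive at all these vectors.

Normalize the even, positive, continuous functions $\max(q_j,0)+\epsilon$ to have sum $1$. For $j\ge2$ approximate them uniformly on the sphere by even polynomials $a_j$, and put $a_1=1-\sum_{j\ge2}a_j$. A close enough approximation preserves positivity and gives (13). Finally, homogenize the $a_j$ with powers of $\|e\|^2$.

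(ii) Write

$$P=Q+\frac m2\|F\|^2+\sum_ky_k(z(e))\,s_k\big(1-(1-t_k)^m\big),$$

where

$$Q=f_0-z(e)^TF-y(z(e))^Ts=\tfrac12s^TG(z(e))s+o(\rho^2).$$

The quotient $Q/\rho^2$ is bounded on $X\setminus\{\hat x\}$. All other terms are nonnegative and nondecreasing in $m$, so it suffices to find one $m$ that works.

Suppose there is none. Then for each $m$ there is an $x^m\ne\hat x$ at which $P<\rho^2/m$. At these points each of the nonnegative terms is at most $C\rho^2$, with $C$ independent of $m$. In particular $\|F\|/\rho\to0$. Pass to a subsequence on which $x^m\to x^*$ and $e\to e^*$. Then $x^*$ is feasible. We use the inequality $(1-t)^m\le1/(1+mt)$ for $0\le t\le1$.

Since $t_k(1-t_k)^m\le1/m$, the sum in (11) tends to zero, and so does $z(e)^TF$. Thus $f_0(x^*)\le0$, and uniqueness gives $x^*=\hat x$. It follows that $e^*\in T$ and $Ae^*=0$.

If $y_k(z(e^*))e_k^*>0$ for some $k$, then eventually $y_k(z(e))s_k\ge c\rho$ and $t_k\ge c\rho$ for some $c>0$. The $k$th term of the sum is then at least $c^2\rho^2/(m^{-1}+c\rho)$, which eventually exceeds $C\rho^2$. Hence $y(z(e^*))^Te^*=0$, and so $e^*\in\mathcal C$. Now (13) shows that $Q/\rho^2$ has a positive limit. This contradicts $Q\le P<\rho^2/m$. □

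**2.2. Theorem.** (Power weights)
*For a Kuhn-Tucker point $\hat x$ of a $C^2$ program with compact box, the following are equivalent.*

*(a) $\hat x$ is the unique global solution and satisfies* (10).

*(b) For some multiplier field, some $m$, some $N\ge0$ and some $\epsilon>0$, the function $\rho^N(P-\epsilon\rho^2)$ is convex on $X$.*

*Moreover, if* (14) *holds, $\kappa=M/\mu$, and*

$$N\ge4\kappa^2+2\kappa+2, \tag{15}$$

*then $\hat L=\rho^NP$ is strictly convex on $X$, and for some $c>0$,*

$$\hat L''(x)\succeq c\rho^NI\qquad(x\ne\hat x). \tag{16}$$

*For every $\kappa\ge1$ there is a program with this value of $M/\mu$ for which $\rho^NP$ is not convex for any $N$ with $0\le N<4(\kappa-1)^2-4$.*

The bound (15) does not involve the dimension.

*Proof.* Assume (14) and (15). The weight $\rho^N$ has $h=\rho^2/N$ and $h'=2/N<1$. By (12) and (14), the bracket in (9) is at least

$$c=\frac\mu2\Big(N-\frac N{N-2}\,4\kappa^2-2\kappa\Big).$$

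This is positive, because $\frac N{N-2}4\kappa^2=4\kappa^2+\frac{8\kappa^2}{N-2}<4\kappa^2+2$. Proposition 1.3 gives (16) and strict convexity.

(a) ⇒ (b): Proposition 2.1 provides (14). The argument just given applies equally to $P-\frac\mu4\rho^2$, with other constants.

(b) ⇒ (a): As in the proof of Theorem 1.2(i), convexity gives $P\ge\epsilon\rho^2$. So $\hat x$ is the unique global solution. Let $e\in\mathcal C$ be a unit vector and $x=\hat x+\rho e$. Then the sum in (11) vanishes and $\|F\|^2=O(\rho^4)$. Hence $P=\frac12\rho^2e^TG(z(e))e+o(\rho^2)$, and (10) follows.

For the last claim take $r=0$, $X=[0,1]^2$, $\hat x=0$ and

$$f=\tfrac12(x_1^2+x_2^2)+(\kappa-1)x_1x_2 .$$

Here $P=f$ for every $m$, and $\mu=1$, $M=\kappa$. The Hessian of $\rho^Nf$ at $(1,0)$ is

$$\begin{pmatrix}\frac12(N+1)(N+2)&(\kappa-1)(N+1)\\ (\kappa-1)(N+1)&\frac12(N+2)\end{pmatrix}.$$

Its determinant is nonnegative only if $4(\kappa-1)^2\le(N+2)^2/(N+1)$, and the right side is at most $N+4$. □

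**2.3. Remark.** Constant multipliers are not enough in Theorem 2.2. The following example is of the type given by Anitescu [1]. Let

$$q_1=x_1^2-2x_2^2,\qquad q_2=x_2^2-2x_1^2,\qquad q_{3,4}=\pm3x_1x_2-x_1^2-x_2^2,$$

and consider

$$\min x_3\quad\text{s.t.}\quad x\in[-1,1]^3\times[0,1]^4,\quad x_3-q_j-x_{3+j}=0\quad(j=1,\dots,4). \tag{17}$$

If $(x_1,x_2)\ne0$ and $q_1,q_2\le0$, then $\frac12\le x_1^2/x_2^2\le2$, so $q_3$ or $q_4$ is positive. Thus $\max_jq_j>0$ for $(x_1,x_2)\neq0$, and $\hat x=0$ is the unique solution. Here $\Lambda$ is the unit simplex, $\mathcal C$ is the $(x_1,x_2)$-plane, and $G(z)=\sum z_jq_j''$. So (10) holds.

However, every $G(z)$ has negative trace. For a constant multiplier, $P$ is therefore negative at points of $\mathcal C$ arbitrarily close to $0$. The same holds for every $\varphi$ admitted in Theorem 1.1, since $F=O(\rho^2)$ on $\mathcal C$. So that theorem fails on every neighbourhood of $0$ in $X$.

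In the terminology of [9], $\hat x$ is a *strong local minimizer* with multiplier $z$ if $G(z)$ is positive definite on the subspace $\{d\mid Ad=0,\ Dd=0\}$, which contains $\mathcal C$. For these points a weight that is positive everywhere removes the restriction to narrow boxes.

**2.4. Theorem.** (Positive weights)
*Let $z\in\Lambda$, let $P$ be* (11) *with this constant multiplier, and put $H=P''(\hat x)$. The following are equivalent.*

*(a) $\hat x$ is the unique global solution and a strong local minimizer with multiplier $z$.*

*(b) For some $m$ and some $N\geq0$, the function $\hat L=\exp(\frac N2s^THs)\,P$ has a positive definite Hessian on all of $X$.*

*Proof.* Differentiation gives $\hat L''(\hat x)=H=G(z)+m(A^TA+D^2)$. Together with Theorem 1.2(i), this proves (b) ⇒ (a).

Assume (a). For large $m$, $H$ is positive definite by Finsler's lemma, and (14) holds by Proposition 2.1(ii). Fix such an $m$. Put $w=\exp(\frac N2s^THs)$, $a=Hs$ and $\eta=\nabla P-a=o(\rho)$. For $x\ne\hat x$,

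$$\frac{\hat L''}{w}=P''+NPH+2Naa^T+N(a\eta^T+\eta a^T)+N^2Paa^T\succeq P''-\frac{\eta\eta^T}P+NPH .$$

By (14), $P''-\eta\eta^T/P\to H$ as $x\to\hat x$. So $\hat L''$ is positive definite in a neighbourhood of $\hat x$ that does not depend on $N$. Outside this neighbourhood $P$ is bounded away from zero, and the term $NPH$ dominates for large $N$. □

## 3 Verifiable conditions for global optimality

We now show that, under condition (a) of Theorem 2.2, convexity has a finite proof. As in [9], the point $\hat x$ is assumed to be known exactly. We make no claim of efficiency, since even checking local optimality is NP-hard (Pardalos & Schnitger [11]). Nor do we claim a finite test for the weights (7) and (8).

Let $N\ge2\nu$ be even. Then $w_j(s)=\rho^{N-2\nu}a_j(s)$ is a form of degree $N$, and $\hat L=\rho^NP=\sum w_jP_j$ is $C^2$ on $X$. For $N>0$ its Hessian vanishes at $\hat x$, so the interval test of [9] cannot be applied directly. We use instead

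$$\rho^{-N}\hat L''=\sum_j\Big(w_j(e)P_j''+\nabla w_j(e)\,p_j^T+p_j\nabla w_j(e)^T+\pi_jw_j''(e)\Big), \tag{18}$$

where $p_j=\nabla P_j/\rho$ and $\pi_j=P_j/\rho^2$.

Suppose that the multiplier field is given. Suppose also that $f$, $F$ and their first two derivatives have interval enclosures on subboxes of $X$, whose widths tend to zero uniformly with the width of the subbox. Choose $\delta>0$, put $X_\delta=\{x\in X\mid\|s\|_\infty\le\delta\}$, and compute enclosures $\mathbf H_j$ of $P_j''$ on $X_\delta$. Form symmetric interval matrices as follows.

1. Cover the unit vectors of $T$ by finitely many boxes $\mathbf e$, each containing such a vector. For each box, evaluate (18) with $\mathbf e$, $\mathbf H_j$, $\mathbf H_j\mathbf e$, $\frac12\mathbf e^T\mathbf H_j\mathbf e$ in place of $e$, $P_j''$, $p_j$, $\pi_j$.
2. Cover $X\setminus X_\delta$ by finitely many subboxes of $X$ that meet this set, and enclose $\hat L''$ on each.

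An interval matrix *passes* if the smallest eigenvalue of its midpoint exceeds the norm of its radius. All its symmetric members are then positive definite.

**3.1. Theorem.** (Interval verification)
*(i) If all these matrices pass, then $\hat L$ is strictly convex and $\hat x$ is the unique global solution.*

*(ii) If* (14) *and* (15) *hold, then all matrices pass, provided that first $\delta$ and the boxes in step 1, and then the boxes in step 2, are chosen small enough.*

*Proof.* (i) By Taylor's formula with integral remainder, $p_j=H_1e$ and $\pi_j=\frac12e^TH_2e$, where $H_1,H_2$ are averages of $P_j''$ over the segment from $\hat x$ to $x$. For $x\in X_\delta$ both averages lie in $\mathbf H_j$. So step 1 encloses (18) on $X_\delta\setminus\{\hat x\}$. Thus the $C^2$ function $\hat L$ has a positive definite Hessian except possibly at one point, and it is strictly convex. Theorem 1.2(i) applies.

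(ii) By (16), each matrix of step 1 has a member $\succeq cI$. It passes once the norm of its radius is below $c/2$. The radii tend to zero uniformly with $\delta$ and the widths of the boxes $\mathbf e$. With $\delta$ fixed, each matrix of step 2 has a member $\succeq c\delta^NI$, and the same argument applies. □

If only optimality is wanted, the same enclosures can be used to check $\sum_j a_j(e)\pi_j>0$ directly.

For polynomial data, both the subdivision and the choice of multipliers can be left to a semidefinite program. Let $b_0=1$, and let $b_1,\dots,b_{2n}$ be the functions $x_k-u_k$ and $v_k-x_k$. A *sum of squares* is a matrix $V^TV$ with a rectangular polynomial matrix $V$; scalars are the case of one column. Let $\mathcal M$ consist of all sums $\sum_{i,j}b_ib_j\Sigma_{ij}$ with sums of squares $\Sigma_{ij}$ of equal size. Its members are positive semidefinite on $X$.

We need the following theorem of Scherer & Hol [17], whose scalar case is due to Putinar [12]. Let $g_0=1,g_1,\dots,g_l$ be polynomials in $\xi$. Suppose that $C-\|\xi\|^2=\sum g_i\sigma_i$ for some constant $C$ and sums of squares $\sigma_i$. Then every symmetric polynomial matrix that is positive definite on $\{\xi\mid g_i(\xi)\ge0\text{ for all }i\}$ has the form $\sum g_i\Sigma_i$ with sums of squares $\Sigma_i$. We apply this after blowing up the point $\hat x$, a standard device of real algebraic geometry.

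**3.2. Proposition.** *Let $B$ be a symmetric polynomial matrix whose monomials in $s$ all have degree at least $2\ell$. If $B\succeq c\rho^{2\ell}I$ on $X$ with $c>0$, then $\rho^{2k}B\in\mathcal M$ for some integer $k\geq0$.*

*Proof.* Call $i$ active if $\hat x_i=u_i$ or $\hat x_i=v_i$, and put $\gamma_i=1$ or $\gamma_i=-1$, respectively. With a symmetric matrix $E$ of new variables, let $K$ be the set of all $(s,E)$ with

$$E^2=E,\quad \operatorname{tr}E=1,\quad Es=s,\quad b_ib_j\ge0\ \ (\text{all }i,j),\quad \gamma_i\gamma_jE_{ij}\ge0\ \ (i,j\text{ active}).$$

At a point of $K$ we have $\hat x+s\in X$ and $E=ee^T$ for a unit vector $e$. If $s\ne0$, then $E=ss^T/\rho^2$. If $s=0$, the last inequalities show that the sign of $e$ can be chosen so that $e\in T$. Then $(0,E)$ is the limit of the points $(\lambda e,E)\in K$ as $\lambda\downarrow0$. So the points with $s\ne0$ are dense in $K$.

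In every monomial of $B$ replace $\ell$ factors of the form $s_is_j$ by $E_{ij}$. This gives a symmetric polynomial matrix $\tilde B(s,E)$ with $\tilde B(s,ss^T/\rho^2)=B/\rho^{2\ell}$. By density, $\tilde B\succeq cI$ on $K$.

Regard each equation defining $K$ as two inequalities. The hypothesis of the Scherer-Hol theorem holds for two reasons. First, $1-\sum E_{ij}^2$ lies in the ideal of the equations. Second, $2(x_k-u_k)(v_k-x_k)+(x_k+\hat x_k-u_k-v_k)^2$ equals a constant minus $s_k^2$.

In the resulting representation of $\tilde B$, substitute $E=ss^T/\rho^2$. The terms belonging to the equations vanish, and each $\gamma_i\gamma_jE_{ij}$ becomes a product of two of the functions $b_1,\dots,b_{2n}$, divided by $\rho^2$. Multiplication by a large power of the sum of squares $\rho^2$ clears all denominators and proves the claim. □

**3.3. Theorem.** (Algebraic verification)
*Let $f,F$ be polynomials, let $X$ be compact, and let $\hat x$ be a Kuhn-Tucker point. Then $\hat x$ is the unique global solution and satisfies* (10) *if and only if*

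$$\rho^N\big(f_0-\epsilon\rho^2\big)=\sigma+\zeta^TF \tag{19}$$

*for some even $N\ge0$, some $\epsilon>0$, some $\sigma\in\mathcal M$, and some polynomial vector $\zeta$ whose monomials in $s$ have degree at least $N$.*

*In this case there is also a polynomial weighted Lagrangian $\hat L$, with a power weight, such that $\rho^{2k}\hat L''\in\mathcal M$ for some $k$.*

For fixed $N$ and bounded degrees, maximizing $\epsilon$ subject to (19) is a semidefinite program.

*Proof.* Let $\hat x$ be the unique global solution and satisfy (10). By Proposition 2.1, choose a multiplier field and an even $m$ with (14). A positive definite form times a large power of $\|e\|^2$ is a sum of squares (Reznick [13]), so we may assume that the $a_j$ are sums of squares.

Proposition 3.2, with $\ell=\nu+1$, applies to the polynomial $\rho^{2\nu}(P-\frac\mu4\rho^2)$. Hence $\rho^N(P-\frac\mu4\rho^2)\in\mathcal M$ for some even $N\ge2\nu$. Moreover,

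$$\rho^N(f_0-P)=\sum_jw_j(s)\Big(\big(z^j-\tfrac m2F\big)^TF+\sum_ky_k(z^j)s_k(1-t_k)^m\Big).$$

Each nonzero term of the inner sum is a positive multiple of some $b_i$ times a square. Each $w_j$ is a sum of squares and a form of degree $N$. Adding the two expressions gives (19) with $\epsilon=\mu/4$.

For the last assertion take an even exponent $N\ge2\nu$ with (15). By (16), Proposition 3.2 applies to $B=\hat L''$ with $2\ell=N$.

Conversely, (19) gives $f_0+C\|F\|\ge\epsilon\rho^2$ on $X$ for some $C$. So $\hat x$ is the unique global solution. Let $d\in\mathcal C\setminus\{0\}$ and $\eta\in T$. Insert $x=\hat x+\lambda d+\lambda^2\eta$, divide by $\lambda^2$ and let $\lambda\downarrow0$. Writing the norm as a maximum, we find

$$\max_{\|z\|\le C}\Big(y(z)^T\eta+\tfrac12d^TG(z)d\Big)\ge\epsilon\|d\|^2 .$$

The expression is affine in $z$ and in $\eta$, and the ball is compact. By the minimax theorem, a single $z$ satisfies the inequality for all $\eta\in T$. Since $T$ is a cone, $y(z)^T\eta\ge0$ on $T$, so $z\in\Lambda$. Taking $\eta=0$ gives (10). □

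The algebraic certificate extends to several solutions.

**3.4. Corollary.** *Let $f,F$ be polynomials and $X$ compact. Suppose that* (1) *has finitely many global solutions $\hat x=\hat x^1,\dots,\hat x^l$, each a Kuhn-Tucker point satisfying* (10). *Put*

$$\rho_i=\|x-\hat x^i\|,\qquad \Pi=\prod_i\rho_i^2,\qquad \Omega=\sum_i\Pi/\rho_i^2 .$$

*Then $\Omega\,\Pi^kf_0=\sigma+\zeta^TF$ for some $k$, some $\sigma\in\mathcal M$ and some polynomial vector $\zeta$.*

*Proof.* Proposition 2.1, applied to the objective $f+\rho_i^4$, shows that $f_0$ grows quadratically on the feasible set near $\hat x^i$. By compactness, $f_0\ge\epsilon\Pi$ on the whole feasible set for small $\epsilon>0$. Subtracting $\epsilon\Pi$ does not change the multipliers at the $\hat x^i$. By (13) and compactness, it preserves (10) if $\epsilon$ is small.

The polynomial $\Omega$ is positive everywhere, so we can choose $\delta>0$ with $\epsilon\Omega-l\delta>0$ on $X$. Then $\epsilon\Omega-l\delta\in\mathcal M$ by Putinar's theorem. Theorem 3.3 applies to the objective $f_i=f_0-\epsilon\Pi+\delta\rho_i^2$ at its unique solution $\hat x^i$. Hence, for large $k$, each $\Pi^kf_i$ has the form $\sigma+\zeta^TF$. The claim now follows from

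$$\Omega f_0=\sum_i\frac\Pi{\rho_i^2}\,f_i+\Pi\,(\epsilon\Omega-l\delta).\qquad\square$$

**3.5. Remark.** The closest earlier result is due to Nie [10]. He proves finite convergence of Lasserre's hierarchy, under an archimedean condition, if linear independence of the active gradients, strict complementarity and second order sufficiency hold at every global solution. His certificates need no weight and no knowledge of the solutions. Corollary 3.4 drops the first two of these three conditions, at the price of an explicit weight built from the solutions. The Positivstellensatz (Stengle [19]) needs no regularity at all, but does not specify the weight.

The weight cannot be omitted, even if products of any number of the $b_i$ are allowed. Suppose that $x_3=\sigma+\zeta^TF$ for the program (17), with such a $\sigma$. Eliminate the slack variables by $x_{3+j}=x_3-q_j$. Then substitute $(\lambda x_1,\lambda x_2,\lambda^2x_3)$, divide by $\lambda^2$ and let $\lambda\to0$.

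The terms of $\sigma$ without a factor $x_{3+j}$ must vanish at the origin, so their sum tends to a positive semidefinite quadratic form $q_0(x_1,x_2)$. Terms with one such factor tend to nonnegative multiples of $x_3-q_j$, and the others tend to zero. We obtain

$$x_3=q_0+\sum_j c_j(x_3-q_j),\qquad c_j\ge0 .$$

Hence $\sum c_j=1$ and $q_0=\sum c_jq_j$. This is impossible, since the right side has negative trace.
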